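# Optimally Resilient Polynomial-Time Localization of Generic Unit Disk Networks Under Byzantine and Denial-of-Service Attacks with Budget 2f + s ≥ 4

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies range-only localization of a planar network of $n$ nodes. Up to $f$ nodes are compromised and falsify ranges and messages, up to $s$ nodes are silenced by denial-of-service (DoS) attacks, and the remaining channels may be denied on any schedule that closes none of them forever. We assume generic positions, a common communication radius, exact ranges, signed reports, and anchors that can exchange messages. The ranges determine the positions under all such attacks exactly when the network remains localizable after the removal of any $2f+s$ nodes. For $2f+s\ge4$, we prove that this condition also suffices for localization in polynomial time. Once the reports have been relayed, a randomized algorithm gives every normal sensor its exact position in an expected number of real arithmetic operations $n^{O(1)}$, with an exponent independent of $f$ and $s$. The number of compromised nodes may be linear in $n$. The algorithm does not identify a consistent set of culprits, which is an NP-hard task.

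## I. Introduction

Localization asks each sensor of a network to compute its position from distance measurements and the known positions of some anchors. Generic planar positions are determined by these data exactly when there are at least three anchors and an associated graph is globally rigid. Computing positions is NP-hard in general, even for unit disk graphs [1]. Efficient exact methods therefore use additional structure, such as a trilateration order [2] or the barycentric coordinates of the DILOC algorithm [3] and its extensions [4].

Shi, Liu, Shao and Cheng [5] asked whether exact localization survives an attack. Using the DoS model of [6], they showed that DILOC converges if each sensor abandons every update in which a packet is missing. Their result needs sensors inside the convex hull of the anchors, an attacker that regularly sleeps, and truthful nodes. A related rule for angle measurements appears in [7].

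Falsified data are well understood for a single sensor that hears the anchors directly [8], [9]. There, $2f+3$ anchors are necessary and sufficient against $f$ liars, and a polynomial-time algorithm attains this threshold [9]. For multi-hop networks, robust convex relaxations [10] limit the effect of outliers, and redundant rigidity [11], [12] describes how many nodes may be lost. To our knowledge, no polynomial-time algorithm was known to attain the resilience that a multi-hop network actually has. The direct method examines $\binom nf$ sets of suspects and solves a localization problem for each.

This paper gives such an algorithm for generic unit disk networks with exact ranges, under assumptions A1–A3 below and in the real arithmetic model. **If $2f+s\ge4$, every such network whose ranges determine the positions despite $f$ compromised and $s$ silenced nodes can be localized in expected polynomial time, with an exponent independent of $f$ and $s$** (Theorem 3). No convex hull condition, trilateration order or sleeping attacker is required.

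The proof has two main parts. First, rigid groups of nodes are merged at random, and with inverse polynomial probability no merge depends on a compromised node. This yields a short list of candidate placements that includes a correct one. Second, a polynomial-time test accepts the correct candidate and rejects every candidate that misplaces the sensor running it. This is possible although deciding whether $f$ liars can explain a candidate is a vertex cover problem.

Several ingredients have earlier sources. Merging rigid components is used for localization in [13]. The random choices follow RANSAC [14] and Karger's contraction argument [15], and the decomposition follows Frederickson [16]. The rigidity counts adapt those of Lovász and Yemini [17] and Jackson and Jordán [18]; see [19] for globally rigid subgraphs of dense graphs. The test iterates singleton consistency [20].

Section II collects preliminaries. Section III states the problem and the algorithm, Section IV proves convergence, and Section V concludes.

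## II. Preliminaries

### A. Notations

The node set is $V=\{1,\dots,n\}$, and $p_u\in\mathbb R^2$ is the position of $u$. We write $x^+=\max\{x,0\}$.

A *cell* is a square of a fixed grid whose squares have diameter $1/4$. Cells occur only in proofs. Two node sets *touch* if they contain nodes, possibly equal, at distance at most 1. The *ply* of a family of node sets is the largest number of members that meet one disk of radius 2.

Running time counts exact arithmetic operations, comparisons, real roots of polynomials of bounded degree, and random choices.

### B. Graph theory and rigidity

A placement is *generic* if its coordinates are algebraically independent over $\mathbb Q$. In particular, no three nodes are collinear. A graph is *globally rigid* if every placement with the same edge lengths as a generic placement is congruent to it. It is *rigid* if this holds for nearby placements, and *redundantly rigid* if it is rigid after the deletion of any edge.

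- **F1** [18], [21], [22]. A graph with at least four nodes is globally rigid if and only if it is 3-connected and redundantly rigid. This can be tested in polynomial time. In particular, two disjoint cliques joined by four disjoint edges form a globally rigid graph.
- **F2** [17]. The maximal rigid subgraphs of a graph on $x\ge2$ nodes partition its edges. If their node sets are $V_i$, the rank of its rigidity matroid is $\sum_i(2|V_i|-3)$. This is at most $2x-3$, with equality exactly for rigid graphs. A rigid graph has no cut node, and deleting an edge of a $K_4$ does not change the rank.
- **F3** [23]. An intersection graph of path-connected plane regions with $e$ edges has $O(\sqrt e)$ vertices whose removal leaves components containing at most two thirds of the vertices each.

A *bar–plate family* $\mathcal Q$ consists of distinct node sets of size two (*bars*) and node sets of size at least four (*plates*). Let $K(\mathcal Q)$ be the union of the complete graphs on its members. The family is *mergeable* if it has at least two members and $K(\mathcal Q)$ is globally rigid with at least four nodes.

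### C. Algorithmic tools

- **F4** [24]. Given real polynomials of bounded degree in a bounded number of variables, one can compute in polynomial time a point realizing each of their realizable sign patterns.
- **F5** [25]. If a graph has matching number $\nu$, the existence of a vertex cover of size at most $\nu+j$ can be decided in time $2.3146^{\,j}n^{O(1)}$.

## III. Problem Formulation

### A. Network model

The nodes are divided into anchors $\Xi$ and sensors $\Omega\neq\emptyset$. We make three assumptions.

- **A1.** Two nodes are joined by a *link* exactly when their distance is at most 1. Linked nodes can communicate and measure their distance exactly. Anchors know their positions and can also communicate with one another.
- **A2.** The placement $p$ is generic.
- **A3.** Every node knows $n$, $f$, $s$ and the identities of the anchors. It can sign a report that no other node can forge.

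Let $G$ be the graph of links, and let $\hat G$ be $G$ with all pairs of anchors added. The nodes need not know either graph.

### B. Attack model

An *attack* consists of disjoint sets $B$ and $J$, with $|B|\le f$ and $|J|\le s$, and a DoS schedule. Both sets may contain anchors.

- The nodes of $B$ are *compromised*. They collude, send arbitrary messages, and control the outcome at both ends of every range measurement in which they take part.
- The nodes of $J$ are *silenced*. They take part in no measurement and no communication.
- All other nodes are *normal*. Each directed channel between normal nodes is open at infinitely many instants and may be denied at all others.

An *epoch* is a time interval in which every channel between normal nodes is open at least once. Throughout,
$$k=2f+s+3 .$$

**Definition 1.** The network is *$(f,s)$-localizable* if the following cannot happen. An attack on $p$ and an attack on another placement $q$ of the same graph silence the same nodes and give all other nodes the same ranges and stated anchor positions, while $q_v\ne p_v$ for a sensor $v$ that is normal under both attacks.

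If this happens, the compromised nodes can follow any protocol faithfully on the common data. Then $v$ sees the same execution in both cases, and no algorithm is correct in both. As in the definition of localizability in [1], a missing link is not treated as a measurement. See [26] for the other convention.

The following characterization is a routine consequence of rigidity theory.

**Proposition 1.** *Under A1 and A2, the network is $(f,s)$-localizable if and only if*
$$\hat G-Z \text{ is globally rigid and has at least three anchors whenever } |Z|\le 2f+s,\ \Omega\not\subseteq Z. \tag{1}$$
*In that case $|\Xi|\ge k$ and $\hat G$ is $k$-connected.*

*Proof.* Let $(B,J)$ and $(B',J)$ be two attacks as in Definition 1. Then $q$ preserves the edge lengths and anchor positions of $\hat G-(B\cup B'\cup J)$, so (1) gives $q_v=p_v$.

Suppose that (1) fails for $Z$. Some placement $q$ preserves the edge lengths and anchor positions of $\hat G-Z$ and moves a sensor outside $Z$. (If at most two anchors remain, use a reflection.) Put $q=p$ on $Z$, and split $Z$ into $B,B',J$ of sizes at most $f,f,s$. Give the links meeting $B$ their lengths in $q$ and the other links their lengths in $p$. These data arise from $p$ with $B$ compromised and from $q$ with $B'$ compromised.

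Finally, if $|\Xi|<k$, deleting all but at most two anchors violates (1). If $\hat G$ has a separator of size less than $k$, deleting all but at most two of its nodes violates (1), by F1. ∎

### C. Two obstacles

**Example 1.** Let $r=2f+s+4$. For $i=1,\dots,r$, put an anchor at $(0,i/(2r))$ and a sensor at $(1-\eta,i/(2r))$, where $0<\eta<1/(8r^2)$, and perturb generically. Then $G$ consists of two cliques joined by a perfect matching, and (1) holds by F1.

However, no triangle contains both an anchor and a sensor. Thus no barycentric equation of the kind used in [3]–[5] relates the two groups, and trilateration from the anchors cannot start. For $s=0$ this network tolerates $f=n/4-2$ compromised nodes.

**Example 2.** Let $G$ be complete with $2f+3$ anchors, so that it is $(f,0)$-localizable. Let $H$ be any graph on the sensors with a vertex cover $B$ of size $f$. The nodes of $B$ falsify exactly the ranges on the edges of $H$. Any set of at most $f$ nodes whose removal leaves consistent data is a vertex cover of $H$, since the remaining anchors fix every remaining sensor. Finding a consistent set of culprits is therefore NP-hard.

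### D. The merge-and-test algorithm

The absolute constants $c_0,c_1,\ell,m_0,k_0,L_1,m_1$ are fixed in Section IV, in this order.

**Algorithm 1** (at each node).

1. Sign a report listing the measured ranges and, for an anchor, the position.
2. At every instant, send all stored reports to all neighbors in $\hat G$. Store the first well-formed signed report of each node.
3. A sensor $v$ restarts its decoder whenever it stores a new report, and keeps its old estimate until the decoder returns. It uses Decoder I if $k\ge k_0$ and Decoder II otherwise.

A *record* is a range that the reports of both ends list with the same value. The data of $v$ are *complete* when it holds the reports of all normal nodes. The records between normal nodes are then exactly their links, with the true lengths.

A *candidate* is a placement $q$ that puts every reporting anchor at its reported position. Its *conflict graph* $\Gamma_q$ has node set $V$, and its edges are the records that $q$ violates. If (1) holds and a normal sensor $v$ has complete data, then
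$$\Gamma_q \text{ has a vertex cover } C \text{ with } |C|\le f,\ v\notin C\quad\Longrightarrow\quad q_v=p_v. \tag{2}$$
This follows from (1) with $Z=B\cup J\cup C$.

A *body* is a set of nodes with coordinates in a common frame. Whenever a computation of coordinates has no solution, arbitrary coordinates are used. Put $t=k/c_1$, and choose a rational $\pi$ with $n^{-24/t}\le1-\pi\le n^{-12/t}$.

**Decoder I.** Repeat the following trial until it returns.

1. Draw two sets $S,S'$, putting each node in each set independently with probability $\pi$. Choose a maximal set of *centers* among the sensors of $S$, no two having a record of at most $1/4$. Each sensor that is a center, or has a record of at most $1/2$ to a center, joins the *core* of one such center. The anchors form one more core.
2. The anchor core is *active* and keeps its reported coordinates. Another core is active if it has at least $t$ members, at least three of them in $S'$. Place three such members from their mutual records and trilaterate the others. Each sensor outside the active cores that has records to three $S'$-members of one active core joins one such core by trilateration. This gives disjoint bodies.
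3. Draw $c_0$ uniformly random triples of nodes, with repetition allowed. Place each triple from its mutual records. Form a body from the still unassigned nodes that belong to the triple or have records to three distinct nodes of it, using trilateration. Discard empty bodies.
4. A *lock* is a nonempty set of at most $\ell$ pairwise disjoint records, each joining different bodies, with two properties: every body that it meets contains at least three of its ends, and joining all ends within each body gives a globally rigid graph on the ends. While there are more than $m_0$ bodies, compute a maximal family of node-disjoint locks and choose one uniformly. Move its bodies by isometries to satisfy its records, keeping the anchor body fixed, and merge them. End the trial if there is no lock.
5. Give each body other than the anchor body an unknown isometry. Apply F4 to the orthogonality equations and the squared-range equations of the records. Each resulting point that satisfies the orthogonality equations gives a candidate. Unassigned nodes are placed arbitrarily.
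6. If a candidate $q$ passes the test below, return $q_v$.

**The test.** Let $N(u)$ be the neighborhood of $u$ in $\Gamma_q$, and put $\beta=3(m_0+c_0)$. For $R\subseteq V$ define the following procedures.

- $T_0(R)$: Let $b=f-|R|$, and let $\nu$ be the matching number of $\Gamma_q-R$. If $b>\nu+\beta$, accept. Otherwise accept exactly when $\Gamma_q-R$ has a vertex cover of size at most $b$.
- $T_{r+1}(R)$: Reject if $T_0(R)$ rejects. Otherwise let $U$ be the set of $u\notin R\cup\{v\}$ for which $T_r(R\cup N(u))$ rejects, and return $T_r(R\cup U)$.

The candidate passes if $T_{3c_0+2}(N(v))$ accepts. The recursion has constant depth, so by F1, F4 and F5 a whole trial takes polynomial time.

**Decoder II.** For each set $C$ with $|C|\le f$ and $v\notin C$, discard the reports of $C$ and process the other reporting nodes as follows.

1. Choose a maximal set of centers, no two having a record of at most $1/2$. Partition the nodes into *groups* by assigning each to a center at recorded range at most $1/2$, or to itself if it is a center.
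2. Form a bar–plate family, with coordinates on each member, from:
   - each group of at least four nodes, together with all nodes having three neighbors in it;
   - the union of any two groups joined by four disjoint records;
   - the set of anchors, or its three pairs if exactly three anchors remain;
   - every record not contained in one of the preceding sets.
3. While some subfamily of at most $L_1$ members is mergeable, replace it by its union, computing coordinates by F4.
4. If at most $m_1$ members remain, use F4 to seek isometries that agree on common nodes and put the anchors at their reported positions. If the resulting candidate $q$ satisfies all records outside $C$, return $q_v$.

## IV. Convergence Analysis

Assumptions A1–A3 are in force throughout. We begin with three lemmas.

For a node set $Z$, call a cell *$Z$-exposed* if it contains a sensor with fewer than $k/2$ neighbors outside $Z$. Enlarging $Z$ keeps exposed cells exposed.

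**Lemma 1.** *If $\hat G$ is $k$-connected and $|Z|\le2k$, at most $c_0$ cells are $Z$-exposed, where $c_0$ is an absolute constant.*

*Proof.* Each such sensor has more than $k/2$ neighbors in $Z$. Hence no four of them are pairwise more than 2 apart, and they all lie in three disks of radius 2. ∎

**Lemma 2.** *For all $c$ and $\varepsilon>0$ there is $L$ with the following property. Let $\mathcal X$ be a family of $m$ nonempty node sets with ply at most $c$, all but at most $c$ of which induce connected subgraphs of $G$. Let $P$ contain $u$ or $w$ whenever $u,w$ belong to different members and $\|p_u-p_w\|\le1$, including the case $u=w$. Then there are subfamilies $\mathcal Q_j$, called pieces, of at most $L$ members each, such that every member and every touching pair lies in a piece, and*
$$\sum_j|\mathcal Q_j|\le m+\varepsilon(m+|P|)+c. \tag{3}$$

*Proof.* Constants in this proof depend on $c$. Set the disconnected members aside, and cut every other member into *atoms*, its nonempty intersections with cells. Call an atom *near* if it touches $P$. There are $O(|P|)$ near atoms, and each touches $O(1)$ atoms.

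Split the rest of each member into connected components, called *inner parts*. An inner part touches no other member and no other inner part. It is a whole member or touches a near atom.

The touching graph $H$ of near atoms and inner parts therefore has $x_0=O(m+|P|)$ vertices. Every edge has a near atom as an end, so each subgraph on $x$ vertices has $O(x)$ edges. Replacing nodes by disks of radius $1/2$ shows that $H$ is an intersection graph of path-connected regions.

By F3, there is a constant $D$ such that every induced subgraph on $x$ vertices is the union of two induced subgraphs, each with at most $2x/3+D\sqrt x$ vertices, whose sizes sum to at most $x+D\sqrt x$. Split recursively while $x>L'$. For large $L'$, each split reduces the size to at most $3x/4$. The final parts cover all edges of $H$ and have total size at most
$$x_0\prod_{j\ge0}\Big(1+\frac{D}{\sqrt{L'(4/3)^j}}\Big)=(1+\eta)x_0,$$
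where $\eta\to0$ as $L'\to\infty$. Unite small parts so that at most $1+2x_0/L'$ remain, each with at most $2L'$ vertices.

For each part, form a piece from the members represented in it and the members set aside. The vertices of one member induce a connected subgraph of $H$, so their incidence graph with the parts they meet is connected. Thus the number of these parts exceeds one by at most the number of repeated occurrences of these vertices. Summing gives
$$\sum_j|\mathcal Q_j|\le m+\eta x_0+c(1+2x_0/L').$$
This implies (3) for large $L'$. ∎

For a nonempty bar–plate family $\mathcal Q$, put
$$\delta(\mathcal Q)=\sum_{X\in\mathcal Q}(2|X|-3)-\Big(2\Big|\bigcup\mathcal Q\Big|-3\Big).$$
Let $h(u)$ be the number of plates at $u$ plus half the number of bars at $u$, rounded down.

**Lemma 3.** *If $\mathcal Q$ has $a$ plates, $e$ bars and no mergeable subfamily, then*
$$\delta(\mathcal Q)\le (a+e/4-1)^+\qquad\text{and}\qquad\delta(\mathcal Q)\le\tfrac12\sum_u(h(u)-1)^+. \tag{4}$$

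*Proof.* We use induction on $|\mathcal Q|$. If there is one member, or there are at most three nodes, then $\delta\le0$. Otherwise $K=K(\mathcal Q)$ is not globally rigid, and F1 leaves two cases.

*Case 1: $K$ is not redundantly rigid.* If $K$ is not rigid, group the members by the maximal rigid subgraph containing them. If $K$ is rigid, take an edge whose deletion lowers the rank. It lies in no plate, so it is a bar. Put it in a group of its own, and group the other members by the maximal rigid subgraphs of the remaining graph.

In both situations there are at least two groups $\mathcal Q_i$, and F2 gives $\delta(\mathcal Q)\le\sum_i\delta(\mathcal Q_i)$. Both bounds in (4) are superadditive, so induction applies.

*Case 2: $K$ is redundantly rigid and a pair $\{x,y\}$ separates the other nodes into nonempty sets $V_1,V_2$.* Split $\mathcal Q$ into families $\mathcal Q_i$ on $V_i\cup\{x,y\}$. Each of $x,y$ has at least two neighbors in each $V_i$, since otherwise deleting at most one edge would leave a cut node.

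Hence each $\mathcal Q_i$ has a plate or at least four bars, so $a_i+e_i/4\ge1$. Also $h_i(x),h_i(y)\ge1$. Each bound in (4) for $\mathcal Q$ thus exceeds the sum of the corresponding bounds for $\mathcal Q_1,\mathcal Q_2$ by at least 1. Since $\delta(\mathcal Q)=\delta(\mathcal Q_1)+\delta(\mathcal Q_2)+1$, induction applies. ∎

We now analyze random merging. Given a node set $F$, call a body $X$ *sound* if its coordinates are congruent to $p$ on $X\setminus F$, and the same holds for every placement that preserves the edge lengths of $\hat G-F$.

**Theorem 1.** *Let $\hat G$ be $k$-connected with $k\ge k_0$, and let $F\subsetneq V$ with $|F|\le2k$. Suppose that the records and anchor positions outside $F$ are exactly the true ones. With probability at least $n^{-O(1)}$, Steps 1–4 of Decoder I produce at most $m_0$ sound bodies covering $V\setminus F$.*

*Proof.* **Initial bodies.** Choose $c_*$ so that a unit disk meets at most $c_*$ cells, and at most $c_*$ points with pairwise distances above $1/4$ lie within distance $1/2$ of a cell. Put $c_1=4c_*^2$, and take $k_0\ge12c_1$, so that $t\ge12$.

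The sets $S,S'$ avoid $F$ with probability at least $(1-\pi)^{4k}\ge n^{-96c_1}$. Condition on this event.

Let $u\notin F$ be a sensor outside the $F$-exposed cells. Among its neighbors outside $F$, either at least $k/4\ge t$ are anchors, or at least $k/(4c_*)\ge t$ are sensors in one cell. In the second case $S$ contains one of these sensors, except with probability at most $n^{-12}$. The whole cell is then within distance $1/2$ of a center, so all these sensors join cores, and at most $c_*$ cores are involved.

In either case one core contains at least $t$ neighbors of $u$ outside $F$. Divide them into three sets of at least $t/4$ nodes. The set $S'$ meets all three, except with probability at most $3n^{-3}$. Then the core is active and $u$ belongs to a body after Step 2. This happens for all such $u$ with probability at least $1/2$.

By Lemma 1, with probability at least $n^{-3c_0}$ the triples in Step 3 have the following form. For each exposed cell not contained in $F$, one triple lists three distinct nodes of the cell outside $F$, or all of them if there are fewer. Every other triple repeats one node outside $F$. The bodies then cover $V\setminus F$. They are sound, because every node outside $F$ was placed using true data only.

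Call a body $X$ *regular* if $X\setminus F$ is connected in $G$, has at least $t/2$ nodes, and contains no anchor. In a body grown from a sensor core, the core nodes outside $F$ form a clique to which all other nodes outside $F$ are attached. At most $4k/t$ active cores have more than $t/2$ members in $F$. Hence all but $O(1)$ bodies are regular.

The nodes outside $F$ in such a body lie within distance $3/2$ of its center, and centers are more than $1/4$ apart. So the sets $X\setminus F$ have bounded ply. Let $c$ bound both this ply and the number of irregular bodies.

Merging along a lock that avoids $F$ preserves both bounds. It also preserves soundness: global rigidity determines the ends of the lock up to congruence, and every body involved contains three noncollinear ends.

**Many disjoint locks.** Suppose that all merges so far avoided $F$ and that $m>m_0$ bodies remain. Let $M$ be a maximal matching among the links of $G-F$ that join different bodies, and let $P$ be its set of ends.

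For a regular body $X$, both $X\setminus F$ and its complement have at least $t/2$ nodes. By König's theorem and $k$-connectivity, at least $t/2$ disjoint edges join these two sets. They are links, and each has an end in $F\cup P$. A node is within distance 1 of at most $c$ of the sets $X\setminus F$, so
$$c\,(2k+2|M|)\ge(m-c)\,t/2 .$$
For large $m_0$, this gives $|M|\ge\gamma km$ with an absolute constant $\gamma>0$.

Apply Lemma 2 to the nonempty sets $X\setminus F$, with $\varepsilon=1/50$, and put $\ell=6L$. For large $k_0$, (3) gives $\sum_j|\mathcal Q_j|\le|M|/12$.

We claim that every $M'\subseteq M$ with $|M'|\ge|M|/2$ contains a lock. Some piece $\mathcal Q_j$ spans at least $6|\mathcal Q_j|$ links of $M'$. Keep exactly that many, and repeatedly delete a body meeting at most three kept links, together with these links. This leaves $a\ge1$ bodies and $e\ge6a$ links, with at least four ends in each body.

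Regard the links as bars and the set of ends in each body as a plate. This family has
$$\delta=e-3a+3>a+e/4,$$
so Lemma 3 gives a mergeable subfamily.

The graph of this subfamily is 3-connected. Since the plates are disjoint and the bars are disjoint, it contains bars, every end of these bars lies in one of its plates, and each of its plates contains at least three such ends. Deleting the other nodes preserves global rigidity, since the neighborhood of each is a clique. Its bars therefore form a lock, which proves the claim.

Removing locks one at a time yields at least $|M|/(2\ell)$ disjoint locks avoiding $F$.

**The random choice.** Each of these locks meets the maximal family computed in Step 4, whose locks have at most $2\ell$ nodes each. That family thus has at least $\gamma km/(4\ell^2)$ members, of which at most $2k$ meet $F$. The chosen lock meets $F$ with probability at most $A/m$, where $A=8\ell^2/\gamma$.

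Take $m_0\ge2A$. Since $m$ decreases at every merge, all merges avoid $F$ with probability at least
$$\prod_{m=m_0+1}^{n}(1-A/m)\ge n^{-2A}. \qquad ∎$$

The decoder cannot see whether a trial avoided the compromised nodes. The next theorem shows that the test makes this unnecessary. From now on $k_0\ge8m_0$.

**Theorem 2.** *Suppose that (1) holds, $k\ge k_0$, and the normal sensor $v$ has complete data. Let $q$ be any candidate.*

1. *If $\Gamma_q$ has a vertex cover of size at most $f$ avoiding $v$, then $q$ passes the test.*
2. *If $q$ passes the test, then $q_v=p_v$.*

*Proof.* (1) Let $C$ be such a cover. We show by induction that $T_r(R)$ accepts for every $R\subseteq C$. This is clear for $r=0$. If $u\notin C$, then $N(u)\subseteq C$, so $T_r(R\cup N(u))$ accepts. Thus $U\subseteq C$, and $T_{r+1}(R)$ accepts. Finally, $N(v)\subseteq C$.

(2) Suppose that $q$ passes and $q_v\ne p_v$. Put $F=B\cup J$. Every set $R$ accepted at any depth is accepted by $T_0$, and so satisfies
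$$|R|+\nu(\Gamma_q-R)\le f, \tag{5}$$
where $\nu$ denotes the matching number.

**Few isometries outside a small set.** By (5), the set $N(v)$ and the ends of a maximum matching of $\Gamma_q-N(v)$ form a vertex cover $Y$ with $|Y|\le2f$. Put $Z=F\cup Y$. Then $|Z|\le2k$, and $q$ preserves the edge lengths of $\hat G-Z$.

Apply Theorem 1 with $Z$ in place of $F$. Its conclusion has positive probability, so there are at most $m_0$ isometries such that each $u\notin Z$ satisfies $q_u=g(p_u)$ for one of them, $g$. This is trivial if $Z=V$.

**Following an accepting branch.** If $T_{r+1}(R)$ accepts and $W$ is disjoint from $R\cup\{v\}$, the definition of the test gives one of two outcomes:

- $T_r(R\cup N(u))$ accepts for some $u\in W$, which we then call *chosen*;
- $T_r(R')$ accepts for some $R'\supseteq R\cup W$.

Start with $R=N(v)$, and replace $R$ by the new accepted set at each use of this alternative. The node $v$ never enters $R$. By (5), we always have $|Z\cup R|\le4f+s\le2k$. Call a node *live* if it is outside $F\cup R\cup\{v\}$.

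First, while there are live nodes with at least $k/4$ conflict neighbors outside $R$, take them as $W$. The first outcome increases $|R|$ by more than $f/2$, so it occurs at most once. The second removes all such nodes, and none can appear later. This takes at most two steps.

Next, while some $(Z\cup R)$-exposed cell has fewer than three chosen nodes and has live unchosen nodes, take the latter as $W$. Each cell is treated at most three times. Exposed cells stay exposed, so Lemma 1 bounds the number of these steps by $3c_0$.

The depth $3c_0+2$ therefore suffices. Fix the final set $R$, which $T_0$ accepts.

**Few isometries on all live sensors.** Chosen nodes have no conflicts with one another or with live nodes. In an exposed cell, either three nodes were chosen, or every live node was chosen and there are at most two. Since a cell is a clique, one isometry takes $p$ to $q$ on all its live nodes.

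A live sensor $u$ in any other cell has at least $k/2$ neighbors outside $Z\cup R$. More than $k/4\ge2m_0$ of them are not in conflict with $u$. Three of these share an isometry $g$, and trilateration gives $q_u=g(p_u)$.

Hence at most $m_0+c_0$ isometries account for all live sensors.

**A large conflict matching.** Put $b=f-|R|$. By Proposition 1 and Menger's theorem, there are $k$ paths from $v$ to $\Xi$ that share only $v$. Stop each at its first anchor. At least $k-|F|-|R|\ge b+3$ of them avoid $F\cup R$.

On each of these paths take a link $uw$ with $q_u\ne p_u$ and $q_w=p_w$. If $u=v$, the link is not a conflict because $N(v)\subseteq R$, so $p_w$ lies on the perpendicular bisector of $p_v$ and $q_v$. This happens at most twice. We are left with at least $b+1$ disjoint links whose displaced ends are live sensors.

For a given isometry $g$, at most three of these links are free of conflict and have their displaced end mapped by $g$. Indeed, suppose that there were four. Then $q$ would preserve the lengths of two copies of $K_4$ joined by four disjoint edges. By F1 it would be congruent to $p$ on these eight nodes. It fixes four of them, so it would fix all, a contradiction.

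It follows that $\nu(\Gamma_q-R)\ge b+1-\beta$. Thus $T_0(R)$ performs the exact check, and $\Gamma_q-R$ has a vertex cover of size at most $b$. We may omit $v$ from it, since $v$ is isolated in this graph. Adding $R$ gives a cover of size at most $f$ avoiding $v$. Now (2) gives $q_v=p_v$, a contradiction. ∎

For $k<k_0$ the compromised set can be enumerated. It remains to bound the number of members left by Decoder II.

**Lemma 4.** *Let $\hat G$ be 7-connected, with at least three anchors outside a set $F$. For a suitable absolute constant $L_1$, Steps 1–3 of Decoder II, run on the true data of $\hat G-F$, leave $O(1+|F|)$ members, each with coordinates congruent to $p$.*

*Proof.* The groups are cliques, so trilateration and F1 justify the initial coordinates. Global rigidity justifies each merge.

The initial ply is bounded. Indeed, the groups have bounded ply. If two groups are not joined by four disjoint links, three nodes cover the links between them. A node has at most three leftover links into any one group, so at most nine such links become bars.

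Merging does not increase the ply, and every edge of $\hat G-F$ stays inside a member. Call the at most three members descended from the anchor sets *special*. All other members are connected in $G$.

Let $m$ be the final number of members, and let $P$ be the set of nodes in at least two of them. Since every link lies in a member, $P$ satisfies the hypothesis of Lemma 2. Apply that lemma with a small absolute $\varepsilon$, specified below, and take $L_1=\max\{L,2\}$. No piece has a mergeable subfamily. *Mark* each member that is special, touches $F$, or lies in several pieces.

Fix a piece $\mathcal Q$ with $\mu$ marked members, and let $P_{\mathcal Q}$ be the set of nodes in at least two of its members. Put $\sigma(X)=7$ for marked $X$ and $\sigma(X)=\min\{|X|,7\}$ otherwise. All members touching an unmarked member of $\mathcal Q$ belong to $\mathcal Q$. We need two facts.

(a) *An unmarked $X$ contains at least $\sigma(X)$ nodes of $P_{\mathcal Q}$.* A node belonging only to $X$ is a sensor whose neighbors all lie in $X$. If such a node exists, then $X\cap P$ separates it from $V\setminus X$, and so has at least seven nodes. Here $X\ne V$, since otherwise $X$ could be merged with a special member.

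(b) *Every $u\in P_{\mathcal Q}$ satisfies $\sum_{X\in\mathcal Q,\,X\ni u}(\sigma(X)-1)\ge7$.* This is immediate if some $\sigma(X)=7$. Otherwise these members are unmarked, have $\sigma(X)=|X|$, and contain all neighbors of $u$, of which there are at least seven.

Let $e_u$ count the members of $\mathcal Q$ at $u$ with $\sigma=2$, and let $\sum'$ run over its other members at $u$. Sums over $u$ run over $P_{\mathcal Q}$. By (a), $|\mathcal Q|\le\mu+\sum_u\sum_{X\ni u}1/\sigma(X)$, and therefore
$$\delta(\mathcal Q)\ge\sum_u\Big[{\sum}'\Big(2-\frac3\sigma\Big)+\frac{e_u}2-2\Big]-3\mu .$$
Counting a marked bar as a plate cannot decrease $h$. Hence Lemma 3 and (a) give
$$\delta(\mathcal Q)\le\frac12\sum_u\Big[{\sum}'1+\Big\lfloor\frac{e_u}2\Big\rfloor-1\Big],\qquad 
\delta(\mathcal Q)\le\mu+\sum_u\Big[{\sum}'\frac1\sigma+\frac{e_u}8\Big].$$
Consequently $\sum_u\alpha_u\le3\mu$ and $\sum_u\alpha'_u\le4\mu$, where
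$$\alpha_u={\sum}'\Big(\frac32-\frac3\sigma\Big)+\frac12\Big\lceil\frac{e_u}2\Big\rceil-\frac32,\qquad 
\alpha'_u={\sum}'\Big(2-\frac4\sigma\Big)+\frac{3e_u}8-2 .$$
Fact (b) gives the following bounds.

| Values of $\sigma$ in $\sum'$ | none | 4 | 5 | 6 | 7 | 4, 4 | any other list |
|---|---|---|---|---|---|---|---|
| $e_u\ge$ | 7 | 4 | 3 | 2 | 1 | 1 | 0 |
| $\alpha_u\ge$ | 1/2 | 1/4 | 2/5 | 0 | 1/14 | 1/2 | 3/20 |

Thus $\alpha_u\ge1/14$, except when there is a single value 6 and $e_u=2$. In that case $\alpha_u=0$ and $\alpha'_u=1/12$. Since always $\alpha'_u\ge-2$, we have $30\alpha_u+\alpha'_u\ge1/12$ for every $u$. It follows that $|P_{\mathcal Q}|\le1128\mu$.

Every node of $P$ lies in some $P_{\mathcal Q}$. A member lying in $r\ge2$ pieces contributes $r\le2(r-1)$ marks, and $O(1+|F|)$ members are special or touch $F$. Summing over the pieces and using (3),
$$|P|\le2256\,\varepsilon(m+|P|)+O(1+|F|).$$
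The argument for (a) shows that every member that is not special and does not touch $F$ meets $P$. Bounded ply then gives $m=O(1+|F|+|P|)$, with a constant independent of $\varepsilon$. For small $\varepsilon$, the two bounds give $m=O(1+|F|)$. ∎

Let $m_1$ be the bound of Lemma 4 for $|F|\le k_0$. We can now prove the main result.

**Theorem 3.** *Assume A1–A3 and $2f+s\ge4$. If the network is $(f,s)$-localizable, then Algorithm 1 has the following properties under every attack.*

1. *The data of every normal sensor $v$ are complete after at most $n-1$ epochs.*
2. *Every run of the decoder on complete data returns exactly $p_v$, after an expected number of real arithmetic operations at most $n^{C_0}$. The constant $C_0$ is absolute, and such a run never returns a wrong position.*

*In particular, with probability one, every normal sensor holds its exact position from some finite time on. If the network is not $(f,s)$-localizable, no algorithm is correct under every attack for all placements of its graph.*

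*Proof.* By Proposition 1, $\hat G$ is $k$-connected, so the normal nodes induce a connected subgraph. Their reports cannot be forged, and each advances at least one hop per epoch. This proves the first statement.

Suppose that $k\ge k_0$. Apply Theorem 1 with $F=B\cup J$. With probability at least $n^{-O(1)}$, a trial reaches Step 5 with sound bodies covering all normal nodes. The anchor body contains at least three normal anchors, so its normal nodes are at their true positions. Suitable isometries put all other normal nodes at their true positions as well.

Step 5 finds a candidate with the same sign pattern as this placement. That candidate satisfies every record between normal nodes, so $B$ covers its conflict graph. By Theorem 2 it passes the test, and every passing candidate of any trial gives the correct position of $v$. Each trial takes polynomial time, and the expected number of trials is polynomial.

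Suppose that $7\le k<k_0$. Decoder II examines at most $n^{k_0}$ sets, each in polynomial time. Every value it returns is correct by (2). For $C=B$ it works on the true data of $\hat G-(B\cup J)$, so by Lemma 4 at most $m_1$ members remain. The system in its Step 4 has a solution, namely $p$. Every solution satisfies all records outside $C$, since each record lies within a member. Hence the decoder returns.

A sensor restarts its decoder at most $n$ times, which gives convergence in finite time. The last assertion is the observation following Definition 1. ∎

**Remark 1.** If all nodes know $\hat G$ and can identify the neighbor sending each message, signatures are unnecessary. Following Dolev [27], route each report over $k$ fixed internally disjoint paths and store it when $f+1$ copies agree. Between normal nodes, at most $f$ paths can deliver a false copy and at least $f+3$ deliver the true one.

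**Remark 2.** Theorem 3 is a complexity result. The exponent $C_0$ is large and has not been optimized, and each sensor stores the reports of the whole network. Estimates computed before the data are complete may be wrong. The theorem does not cover noisy ranges, unequal radii, or the budgets $2f+s\le3$.

## V. Conclusion

For generic planar unit disk networks under A1–A3, and for $2f+s\ge4$, requiring polynomial time in real arithmetic costs no resilience. Whenever the ranges determine the positions despite $f$ compromised and $s$ silenced nodes, random merging and a constant-depth test recover them exactly. The redundancy needed to survive the attack is also what makes the computation efficient. Whether the same resilience can be attained with noisy ranges or with small memory at each sensor remains open.
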